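\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\norm{\lambda}_1}
\newcommand{\ymin}{y_{\min}}
\newcommand{\ymax}{y_{\max}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Why Does the ReLU Activation Pattern Freeze in High Dimensions?\\
A Short Proof of the Implicit Bias of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An overparameterized network can fit its training data in many ways, and the fit that gradient descent selects is called its \emph{implicit bias}. \citet{lai} determined this bias for regression with one or two ReLU neurons on high-dimensional random features. They showed that each neuron solves a linear regression on the labels of its own sign, and they bounded the distance to the minimum-$\ell_2$-norm solution from both sides. We give a short proof of their four main theorems under the same hypotheses. The dynamics are controlled by one geometric sequence, which bounds both the residuals on active examples and the motion of inactive ones. The minimum-norm solution is located by comparing it with one explicit competitor. The proof uses neither dual variables nor KKT conditions, and it treats one and two neurons together. It also shows that the gap is proportional to the step size.
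\end{abstract}

\section{Introduction}

When a model has more parameters than training examples, the optimization algorithm decides which minimizer of the loss is returned. For linear least squares the answer is classical: gradient descent converges to the interpolator nearest to its starting point. For ReLU models no such rule holds on arbitrary data, even with one neuron \citep{vardi}. On orthogonal data, gradient flow on a wide network with vanishing initialization does approach a minimum-norm interpolator \citep{boursier}.

\citet{lai} treated random features in high dimension, which are only approximately orthogonal. From a small initialization at which every example is active, one gradient step sorts the examples by the signs of their labels, and the activation pattern never changes again. This identifies the limit. Its distance to the minimum-norm solution has order $\sqrt{n/\tr}$ for balanced labels of constant size, where $n$ is the sample size and $\lambda$ is the covariance spectrum. Their proof tracks primal and dual variables jointly and then analyzes the KKT systems of the minimum-norm problems. We show that both steps can be avoided.

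\paragraph{Our contributions:} We reprove Theorems 1--4 of \citet{lai} in full, and we keep their numbering. The complete argument is in Section~\ref{sec:ideas} and Appendices~\ref{app:lemmas} and~\ref{app:theorems}. Its only outside inputs are Bernstein's inequality and the standard net bound for an operator norm. It also gives the leading constant in the gap (Remark~\ref{rem:sharp}) and, in one further paragraph, their extension to more neurons (Appendix~\ref{app:many}).

\paragraph{Our techniques in a nutshell:} A neuron's pre-activation on an inactive example moves only through the small off-diagonal part of the Gram matrix, applied to the current residual. The residual shrinks geometrically in every coordinate. Hence active examples cannot reach zero, and the \emph{total} motion of inactive examples is too small to undo the first step. For the minimum-norm solution, we never determine which constraints are tight. We use only that its norm is at most that of the network whose pre-activations are the positive and negative parts of the labels. Expanding this one inequality forces the two networks to be close, whether or not the problem is convex.

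\subsection{Related Work}

The closest work is \citet{lai}, which contains the only earlier proof of these theorems that we know. The statements, the initialization, the one-step sorting, and the use of a near-identity Gram matrix in this problem are theirs. Table~\ref{tab:compare} compares the proofs; all numbers refer to the arXiv version of their paper.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.7cm}|p{6.5cm}|p{5.2cm}|}
\hline
 & \citet{lai} & This work\\
\hline
Frozen activation pattern & Primal and dual lemmas (Lemmas 5, 6), then inductions on six conditions for one neuron and eight for two (Lemmas 11, 13) & One induction on two inequalities, for any number of neurons (Lemma~\ref{lem:freeze})\\
\hline
Minimum-norm solution & Tight-constraint description (Lemma 3); restricted convex program over a four-set partition (Lemma 4) & Comparison with one feasible point (Lemma~\ref{lem:star})\\
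\hline
Two-sided gap & Case analysis of KKT multipliers for each bound and each model (Appendices B.3, C.3) & One triangle inequality for both bounds and both models\\
\hline
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
\end{table}

\citet{dana} showed that on weakly correlated inputs each example keeps an active neuron of the correct sign, and deduced convergence of gradient flow. \citet{town} describe the trajectory and the norm of the limit for mildly overparameterized networks on exactly orthogonal inputs. Neither result gives the theorems below.

Our tools are familiar from other settings. Summing a geometrically decaying residual to limit changes of activation is standard for very wide networks \citep{du}. The coordinatewise contraction is the usual one for diagonally dominant linear systems. Comparing a minimizer with one competitor is the ``basic inequality'' of least-squares theory \citep{geer}. Lemma~\ref{lem:gram} is a known Gram-matrix bound \citep[Lemma 8]{hsu}, whose short proof we include. The positivity check at the end of the proof of Lemma~\ref{lem:star} is the criterion of \citet[Lemma 1]{hsu} for every example to be a support vector.

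\paragraph{Notation:} The symbol $\norm{\cdot}$ denotes the Euclidean or the operator norm, and $[n]=\{1,\dots,n\}$. The ReLU $\sigma(z)=\max\{z,0\}$, the absolute value, and the order $\preceq$ act on vectors entrywise. A subscript $S\subseteq[n]$ selects entries or rows. An empty vector has norm zero.

\section{Problem Setup}

The rows of $X\in\R^{n\times d}$ are i.i.d.\ features $x_i=V\operatorname{diag}(\lambda)^{1/2}z_i$, where $V$ is orthogonal and $\lambda$ is the covariance spectrum. The entries $z_{ij}$ are independent, have mean zero and variance one, and satisfy $\mathbb{E}e^{tz_{ij}}\le e^{t^2/2}$ for all $t\in\R$. The labels $y\in\R^n$ may depend on $X$ in any way. We write $(X_+,y_+)$ and $(X_-,y_-)$ for the $n_+$ positively and $n_-$ negatively labeled examples.

\begin{assumption}[Labels]\label{as:y}
$0<\ymin\le|y_i|\le\ymax$ for all $i\in[n]$.
\end{assumption}

\begin{assumption}[Effective Dimensions]\label{as:d}
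\[
d_2:=\frac{\tr^2}{\norm{\lambda}^2}\ge C_0^2\,\frac{n^2\ymax^2}{\ymin^2},
\qquad
d_\infty:=\frac{\tr}{\norm{\lambda}_\infty}\ge C_0\,\frac{n^{3/2}\ymax}{\ymin}.
\]
\end{assumption}

\paragraph{ReLU Models and Gradient Descent.} The vector of predictions is $h=\sum_{k=1}^m s_k\sigma(Xw_k)$, with fixed signs $s_k$. Unless stated otherwise, $m\in\{1,2\}$, $s_1=+1$ and $s_2=-1$. Let $\beta_k=Xw_k$, and call neuron $k$ \emph{active} on example $i$ if $\beta_{k,i}>0$. Gradient descent on $\frac12\norm{h-y}^2$ is
\begin{equation}\label{eq:gd}
w_k^{(t+1)}=w_k^{(t)}+\eta X^\top g_k^{(t)},
\qquad
g_{k,i}^{(t)}:=s_k\,\mathbf{1}\{\beta_{k,i}^{(t)}>0\}\,\bigl(y_i-h_i^{(t)}\bigr).
\end{equation}

\begin{assumption}[Initialization and Step Size]\label{as:init}
For each $k$, $w_k^{(0)}=X^\top(XX^\top)^{-1}\epsilon_k$, and
\[
0<\epsilon_{k,i}\le\frac{\ymin}{C_\alpha}\quad(i\in[n]),
\qquad
\frac{1}{CC_g\tr}\le\eta\le\frac{1}{C_g\tr}.
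\]
\end{assumption}

Here $C,C_g\ge1$ are arbitrary. As in \citet{lai}, the constants $C_\alpha$ and $C_0$ are sufficiently large. Specifically, we take
\begin{equation}\label{eq:const}
C_\alpha\ge2CC_g,\qquad C_0\ge30KCC_g,
\end{equation}
where $K$ is the absolute constant of Lemma~\ref{lem:gram}. For comparison, their Appendix B.2 uses $C_\alpha>2CC_g$ and $C_0\gtrsim C_\alpha^2$, and for $m=2$ they halve the bound on $\epsilon_{k,i}$. The matrix $XX^\top$ is invertible on the event where the theorems hold.

\paragraph{Minimum-$\ell_2$-norm Solution.} We denote by $(w_k^\star)_{k\in[m]}$ any minimizer of $\sum_k\norm{w_k}^2$ subject to
\begin{equation}\label{eq:feas}
\sigma(Xw_1)=\sigma(y)\quad\text{if }m=1,
\qquad\qquad
\sigma(Xw_1)-\sigma(Xw_2)=y\quad\text{if }m=2.
\end{equation}
The first constraint says that $X_+w_1=y_+$ and $X_-w_1\preceq0$. When $X$ has rank $n$, both feasible sets are closed and nonempty, so minimizers exist.

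\section{Implicit Bias of One ReLU Neuron ($m=1$)}

We drop the neuron index in this section. The first theorem identifies the limit of gradient descent.

\begin{theorem}[\citealp{lai}]\label{thm:1}
Under Assumptions~\ref{as:y}--\ref{as:init}, the following holds with probability at least $1-2e^{-n}$. Starting from $w^{(1)}=w^{(0)}+\eta X^\top(y-\epsilon)$, the iterates are those of gradient descent for linear regression on $(X_+,y_+)$. They converge to
\[
w^{(\infty)}=\argmin_{w:\,X_+w=y_+}\norm{w-w^{(1)}},
\qquad\text{and}\qquad X_-w^{(\infty)}\preceq0.
\]
\end{theorem}

The second theorem measures the distance from this limit to $w^\star$. We give the step-size dependence first and the original form after it. Put $C':=25C^2C_g$; the original statement leaves this constant unspecified.

\begin{theorem}[\citealp{lai}, refined]\label{thm:2}
On the event of Theorem~\ref{thm:1},
\begin{equation}\label{eq:gap}
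\tfrac15\,\eta\sqrt{\tr}\,\norm{y_-}\le\norm{w^{(\infty)}-w^\star}\le2\,\eta\sqrt{\tr}\,\norm{y_-}.
\end{equation}
In particular,
\begin{equation}\label{eq:gap2}
\sqrt{\frac{n_-\ymin^2}{C'C_g\tr}}\le\norm{w^{(\infty)}-w^\star}\le\sqrt{\frac{16\,n_-\ymax^2}{C_g\tr}}.
\end{equation}
\end{theorem}

\section{Implicit Bias of Two ReLU Neurons ($m=2$)}

With one neuron of each sign, the two neurons divide the examples between them.

\begin{theorem}[\citealp{lai}]\label{thm:3}
Under Assumptions~\ref{as:y}--\ref{as:init}, the following holds with probability at least $1-2e^{-n}$. Starting from $w_k^{(1)}=w_k^{(0)}+\eta s_kX^\top(y-\epsilon_1+\epsilon_2)$, neurons $1$ and $2$ follow gradient descent for linear regression on $(X_+,y_+)$ and $(X_-,-y_-)$, respectively. They converge to
\[
w_1^{(\infty)}=\argmin_{w:\,X_+w=y_+}\norm{w-w_1^{(1)}},
\qquad
w_2^{(\infty)}=\argmin_{w:\,X_-w=-y_-}\norm{w-w_2^{(1)}},
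\]
and these limits satisfy $X_-w_1^{(\infty)}\preceq0$ and $X_+w_2^{(\infty)}\preceq0$.
\end{theorem}

The minimum-norm problem is now nonconvex, but the same bounds hold for each neuron.

\begin{theorem}[\citealp{lai}, refined]\label{thm:4}
On the event of Theorem~\ref{thm:3}, let $(w_1^\star,w_2^\star)$ be any minimum-norm solution. Then $\norm{w_1^{(\infty)}-w_1^\star}$ satisfies the bounds \eqref{eq:gap} and \eqref{eq:gap2}. So does $\norm{w_2^{(\infty)}-w_2^\star}$, with $(y_+,n_+)$ in place of $(y_-,n_-)$.
\end{theorem}

All four theorems are proved in Appendix~\ref{app:theorems}.

\section{Main Proof Ideas}\label{sec:ideas}

\paragraph{Normalization.} Replace $(X,w_k,\eta)$ by $(X/\sqrt{\tr},\,\sqrt{\tr}\,w_k,\,\eta\tr)$. This preserves the pre-activations, the update \eqref{eq:gd}, the assumptions and the claims. We therefore assume $\tr=1$ in all lemmas and proofs. Define
\[
E:=XX^\top-I,\qquad\delta:=\norm{E},\qquad\Delta:=\delta\norm{y}.
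\]
Note that $\delta\le\Delta/\ymin$. Multiplying \eqref{eq:gd} by $X$ gives
\begin{equation}\label{eq:beta}
\beta_k^{(t+1)}=\beta_k^{(t)}+\eta g_k^{(t)}+\eta Eg_k^{(t)}.
\end{equation}
Only the last term couples different examples. Its total effect will be a small multiple of $\Delta$, and $\Delta$ is small in high dimensions.

\begin{lemma}\label{lem:gram}
There is an absolute constant $K$ such that, under Assumptions~\ref{as:y} and~\ref{as:d}, $\Delta\le K\ymin/C_0$ with probability at least $1-2e^{-n}$.
\end{lemma}

On this event, Assumption~\ref{as:init} and \eqref{eq:const} give
\begin{equation}\label{eq:det}
0<\eta\le1,\qquad0<\epsilon_{k,i}\le\tfrac12\eta\ymin,\qquad\Delta\le\tfrac1{30}\eta\ymin.
\end{equation}
In particular $\delta\le1/30$, so $XX^\top$ is invertible. Everything that follows is deterministic. Let $S_k:=\{i:s_ky_i>0\}$ be the examples that neuron $k$ should fit, and let $T_k:=[n]\setminus S_k$. The next lemma says that a margin of $2\Delta$ on $T_k$ is never lost.

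\begin{lemma}\label{lem:freeze}
Let $0<\eta\le1$ and $\Delta<\ymin/2$. Suppose that, for every $k$,
\begin{equation}\label{eq:entry}
0<\beta_{k,i}^{(1)}<2|y_i|\quad(i\in S_k),
\qquad
\beta_{k,i}^{(1)}\le-2\Delta\quad(i\in T_k).
\end{equation}
Then for all $t\ge1$, neuron $k$ is active exactly on $S_k$ and follows gradient descent for linear regression on $(X_{S_k},s_ky_{S_k})$. It converges to the orthogonal projection of $w_k^{(1)}$ onto $\{w:X_{S_k}w=s_ky_{S_k}\}$. Moreover,
\[
\norm{(\beta_k^{(\infty)}-\beta_k^{(1)})_{T_k}}\le2\Delta,
\qquad\text{and hence}\qquad X_{T_k}w_k^{(\infty)}\preceq0.
\]
The same holds for any $m$, any signs, and any disjoint sets $S_k\subseteq\{i:s_ky_i>0\}$ with complements $T_k$.
\end{lemma}

If $E=0$, the minimum-norm solution has pre-activations $a_k:=\sigma(s_ky)$, which equal $|y|$ on $S_k$ and vanish on $T_k$. The last lemma says that this is stable under perturbation.

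\begin{lemma}\label{lem:star}
Let $\Delta\le\ymin/5$. For every minimum-norm solution and every $k$, the vector $w_k^\star$ lies in the row space of $X$ and
\[
\norm{Xw_k^\star-a_k}\le3\Delta.
\]
If $T_k=\emptyset$, then $Xw_k^\star=a_k$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\paragraph{Proof Sketch of Theorems~\ref{thm:1}--\ref{thm:4}:} The first step gives $\beta_k^{(1)}\approx\eta s_ky$, which satisfies \eqref{eq:entry}. By Lemma~\ref{lem:freeze}, the limiting pre-activations are $|y|$ on $S_k$ and about $-\eta|y|$ on $T_k$. By Lemma~\ref{lem:star}, those of $w_k^\star$ are about $|y|$ on $S_k$ and about $0$ on $T_k$. Since $X$ is nearly an isometry on its row space, the gap is about $\eta\norm{y_{T_k}}$.

\section{Discussion}

The proof shows where the gap comes from. The first step pushes each neuron past zero on the examples of the opposite sign, and later steps do almost nothing to bring it back. The gap therefore scales with the step size, and it is present even for exactly orthonormal data, where $\Delta=0$. We have not weakened the requirement $d_2\gtrsim n^2$ or the positivity of the initialization. Lemma~\ref{lem:freeze} may help with other initializations, since it applies from any iterate that satisfies \eqref{eq:entry}.

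\appendix

\section{Proofs of the Key Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:gram} (Concentration of the Gram Matrix)}

We use two standard facts from \citet{vershynin}.
\begin{itemize}
\item \emph{Nets} (Lemmas 5.2 and 5.4). There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\norm{A}\le2\max_{v\in\mathcal N}|v^\top Av|$ for every symmetric $A\in\R^{n\times n}$.
\item \emph{Bernstein's inequality for squares} (Proposition 5.16, with Lemma 5.14 and Remark 5.18). Let $\xi_j$ be independent with $\mathbb{E}\xi_j^2=1$ and $\mathbb{E}e^{t\xi_j}\le e^{t^2/2}$ for all $t$. Then, for an absolute constant $c>0$ and all $\tau>0$,
\[
\Pr\Bigl(\Bigl|\sum_j\lambda_j(\xi_j^2-1)\Bigr|\ge\tau\Bigr)
\le2\exp\bigl(-c\min\{\tau^2/\norm{\lambda}^2,\ \tau/\norm{\lambda}_\infty\}\bigr).
\]
\end{itemize}

\begin{proof}
For a unit vector $v$, we have $v^\top Ev=\sum_j\lambda_j(\xi_j^2-1)$, where the variables $\xi_j=\sum_iv_iz_{ij}$ satisfy the hypotheses above. Take $K=\max\{2,\,2(1+\ln9)/c\}$ and $\tau=K\ymin/(2C_0\sqrt n\,\ymax)$. Assumption~\ref{as:d} gives $\min\{\tau^2d_2,\tau d_\infty\}\ge Kn/2$. By a union bound over $\mathcal N$, we have $\delta\le2\tau$ except with probability $2\cdot9^ne^{-cKn/2}\le2e^{-n}$. In that case $\Delta\le2\tau\sqrt n\,\ymax=K\ymin/C_0$.
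\end{proof}

\subsection{Proof of Lemma~\ref{lem:freeze} (Frozen Activation Pattern)}

\begin{proof}
Let $\theta_t=(1-\eta/2)^{t-1}$. We show by induction on $t\ge1$ that, for every $k$,
\begin{equation}\label{eq:ind}
\bigl||y_i|-\beta_{k,i}^{(t)}\bigr|<\theta_t|y_i|\quad(i\in S_k),
\qquad
\norm{(\beta_k^{(t)}-\beta_k^{(1)})_{T_k}}\le2(1-\theta_t)\Delta.
\end{equation}
For $t=1$ this follows from \eqref{eq:entry}. Suppose it holds at time $t$. Then $\beta_k^{(t)}$ is positive on $S_k$ and, by \eqref{eq:entry}, nonpositive on $T_k$. The sets $S_k$ are disjoint, so $h_i^{(t)}=s_k\beta_{k,i}^{(t)}$ for $i\in S_k$. Thus
\begin{equation}\label{eq:g}
g_k^{(t)}=|y|-\beta_k^{(t)}\ \text{ on }S_k,
\qquad
g_k^{(t)}=0\ \text{ on }T_k.
\end{equation}
It follows that $\norm{g_k^{(t)}}\le\theta_t\norm{y}$ and $\norm{Eg_k^{(t)}}\le\theta_t\Delta$. Now apply \eqref{eq:beta}. For $i\in S_k$,
\[
\bigl||y_i|-\beta_{k,i}^{(t+1)}\bigr|
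=\bigl|(1-\eta)g_{k,i}^{(t)}-\eta(Eg_k^{(t)})_i\bigr|
\le\theta_t\bigl((1-\eta)|y_i|+\eta\Delta\bigr)
<\theta_{t+1}|y_i|.
\]
On $T_k$, the vector $\beta_k$ moves by at most $\eta\theta_t\Delta=2(\theta_t-\theta_{t+1})\Delta$ in norm. This proves \eqref{eq:ind} at time $t+1$.

By \eqref{eq:g}, the increment of $w_k$ at each time $t\ge1$ is $\eta X_{S_k}^\top(s_ky_{S_k}-X_{S_k}w_k^{(t)})$, which is the linear regression step. These increments are $O(\theta_t)$, so $w_k^{(t)}$ converges, and $w_k^{(\infty)}-w_k^{(1)}$ lies in the row space of $X_{S_k}$. Letting $t\to\infty$ in \eqref{eq:ind} gives $X_{S_k}w_k^{(\infty)}=s_ky_{S_k}$, so the limit is the stated projection. It also gives the bound on $T_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:star} (Location of $w^\star$)}

\begin{proof}
Let $H=(I+E)^{-1}$. Since $\delta\le1/5$, the eigenvalues of $H$ are at least $\frac56$, and $\norm{I-H}\le\frac54\delta$. Projecting a weight onto the row space of $X$ preserves its pre-activations, so by minimality each $w_k^\star$ lies in that space. For $w$ in that space, $\norm{w}^2=(Xw)^\top H(Xw)$.

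Put $u_k=Xw_k^\star-a_k$ and $U=(\sum_k\norm{u_k}^2)^{1/2}$. For $i\in S_k$, the constraint \eqref{eq:feas} forces $x_i^\top w_k^\star\ge|y_i|$. Hence $u_k\succeq0$ on $S_k$, which is the support of $a_k$, and so $u_k^\top a_k\ge0$.

The weights $X^\top Ha_k$ have pre-activations $a_k$, so they satisfy \eqref{eq:feas}. Minimality gives
\[
\sum_k(a_k+u_k)^\top H(a_k+u_k)\le\sum_ka_k^\top Ha_k.
\]
We expand this, then use $u_k^\top a_k\ge0$, and then use Cauchy--Schwarz with $\sum_k\norm{a_k}^2\le\norm{y}^2$:
\begin{equation}\label{eq:basic}
\tfrac56U^2\le\sum_ku_k^\top Hu_k\le-2\sum_ku_k^\top Ha_k\le2\sum_ku_k^\top(I-H)a_k\le\tfrac52\Delta U.
\end{equation}
Therefore $U\le3\Delta$.

Finally, suppose that $T_k=\emptyset$. Then $a_k=|y|$, $u_k\succeq0$, and $a_\ell=0$ for $\ell\ne k$. Also $Ha_k\succeq0$, because $\norm{(I-H)a_k}\le\frac54\Delta\le\ymin$. The third expression in \eqref{eq:basic} is then nonpositive, so $U=0$.
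\end{proof}

\section{Proofs for One and Two ReLU Neurons}\label{app:theorems}

We work with $\tr=1$ on the event of Lemma~\ref{lem:gram}, so \eqref{eq:det} holds. If $m=1$, we set $\epsilon_2=0$ and consider only $k=1$.

\subsection{Proof of Theorems~\ref{thm:1} and~\ref{thm:3} (Limit of Gradient Descent)}

\begin{proof}
Since $\beta_k^{(0)}=\epsilon_k$, every example is active at time $0$. Hence $g_k^{(0)}=s_k(y-\epsilon_1+\epsilon_2)$, which gives the formula for $w_k^{(1)}$ and the bound $\norm{g_k^{(0)}}\le2\norm{y}$. By \eqref{eq:beta},
\begin{equation}\label{eq:first}
\norm{\beta_k^{(1)}-b_k}\le2\Delta,
\qquad\text{where}\quad
b_k:=\beta_k^{(0)}+\eta g_k^{(0)}=\eta s_ky+(1-\eta)\epsilon_k+\eta\epsilon_{3-k}.
\end{equation}
The last two terms form a convex combination of vectors with entries in $[0,\frac12\eta\ymin]$. Therefore
\begin{equation}\label{eq:b}
\frac{b_{k,i}}{\eta|y_i|}\in\bigl[1,\tfrac32\bigr]\quad(i\in S_k),
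\qquad
\frac{b_{k,i}}{\eta|y_i|}\in\bigl[-1,-\tfrac12\bigr]\quad(i\in T_k).
\end{equation}
Since $\eta\le1$ and $4\Delta<\frac12\eta\ymin$, the bounds \eqref{eq:first} and \eqref{eq:b} imply \eqref{eq:entry}. Lemma~\ref{lem:freeze} now gives both theorems.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:2} and~\ref{thm:4} (Distance to $w^\star$)}

\begin{proof}
Fix $k$ and let $v=w_k^{(\infty)}-w_k^\star$. This vector lies in the row space of $X$, so
\begin{equation}\label{eq:iso}
\sqrt{1-\delta}\,\norm{v}\le\norm{Xv}\le\sqrt{1+\delta}\,\norm{v}.
\end{equation}
If $T_k=\emptyset$, then $Xw_k^{(\infty)}=a_k=Xw_k^\star$ by Lemmas~\ref{lem:freeze} and~\ref{lem:star}. Thus $v=0$, as claimed.

Otherwise $\norm{y_{T_k}}\ge\ymin$. Write $Xv=(\beta_k^{(\infty)}-a_k)-(Xw_k^\star-a_k)$. The first bracket vanishes on $S_k$. Its restriction to $T_k$ is within $4\Delta$ of $(b_k)_{T_k}$, by Lemma~\ref{lem:freeze} and \eqref{eq:first}. The second bracket has norm at most $3\Delta$, by Lemma~\ref{lem:star}. Hence
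\begin{equation}\label{eq:tri}
\bigl|\,\norm{Xv}-\norm{(b_k)_{T_k}}\,\bigr|\le7\Delta\le\tfrac14\eta\norm{y_{T_k}}.
\end{equation}
By \eqref{eq:b}, $\norm{(b_k)_{T_k}}$ lies between $\frac12\eta\norm{y_{T_k}}$ and $\eta\norm{y_{T_k}}$. So $\norm{Xv}$ lies between $\frac14\eta\norm{y_{T_k}}$ and $\frac54\eta\norm{y_{T_k}}$. With \eqref{eq:iso} and $\delta\le1/30$, this yields
\[
\tfrac15\eta\norm{y_{T_k}}\le\norm{v}\le2\eta\norm{y_{T_k}}.
\]
Since $y_{T_1}=y_-$ and $y_{T_2}=y_+$, undoing the normalization gives \eqref{eq:gap} for each neuron. Then \eqref{eq:gap2} follows from Assumption~\ref{as:y}, the range of $\eta$, and $C_g\ge1$.
\end{proof}

\begin{remark}[Leading constant]\label{rem:sharp}
By \eqref{eq:first}, the ratio $b_{k,i}/(\eta|y_i|)$ is within $CC_g/C_\alpha$ of $-1$ on $T_k$. Also $\delta\le\Delta/(\eta\ymin)\le KCC_g/C_0$. So \eqref{eq:iso} and the first inequality in \eqref{eq:tri} give, in the original scale and with an absolute implied constant,
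\[
\norm{w_k^{(\infty)}-w_k^\star}
=\Bigl(1+O\Bigl(\frac{CC_g}{C_\alpha}+\frac{CC_g}{C_0}\Bigr)\Bigr)\,\eta\sqrt{\tr}\,\norm{y_{T_k}}.
\]
\end{remark}

\section{Extension to More Neurons ($m>2$)}\label{app:many}

This appendix is not needed for the main theorems. It shows that Lemma~\ref{lem:freeze} also yields the supplementary Theorems 5 and 6 of \citet{lai}. Let $S_1,\dots,S_m$ partition $[n]$, with $s_ky_i>0$ on $S_k$, and let $T_k=[n]\setminus S_k$. Their initialization lies in the row space of $X$ and has
\[
\beta_{k,i}^{(0)}=
\begin{cases}
\epsilon_{k,i}-|y_i|/C_g&\text{if }i\in T_k\text{ and }s_ky_i>0,\\
\epsilon_{k,i}&\text{otherwise,}
\end{cases}
\qquad
0<\epsilon_{k,i}\le\frac{\ymin}{C_\alpha m}.
\]

\begin{theorem}[\citealp{lai}]
Take this initialization, Assumptions~\ref{as:y} and~\ref{as:d}, and the step size of Assumption~\ref{as:init}. With probability at least $1-2e^{-n}$, each $w_k^{(t)}$ converges to the projection of $w_k^{(1)}$ onto $\{w:X_{S_k}w=s_ky_{S_k}\}$, and $X_{T_k}w_k^{(\infty)}\preceq0$. On the same event, every minimum-norm interpolator satisfies $\sum_k\norm{w_k^{(\infty)}-w_k^\star}^2\le16\,mn\,\ymax^2/\tr$.
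\end{theorem}

\begin{proof}
Normalize and work on the event of Lemma~\ref{lem:gram}. Then $\eta\le1/C_g$ and $\sum_\ell\epsilon_{\ell,i}\le\frac12\eta|y_i|$. Let $b_k=\beta_k^{(0)}+\eta g_k^{(0)}$. In the first case of the initialization the neuron is inactive, and $-|y_i|\le b_{k,i}\le-\frac12\eta|y_i|$. In the second case, $b_{k,i}-\eta s_ky_i=\epsilon_{k,i}-\eta s_kh_i^{(0)}$ is a combination of the $\epsilon_{\ell,i}$ with coefficients in $[-1,1]$. Its absolute value is therefore at most $\frac12\eta|y_i|$. As before, $\norm{g_k^{(0)}}\le2\norm{y}$ gives $\norm{\beta_k^{(1)}-b_k}\le2\Delta$. So \eqref{eq:entry} holds, and Lemma~\ref{lem:freeze} identifies the limit. It also gives $\norm{\beta_k^{(\infty)}}\le\frac32\norm{y}+4\Delta$, whence $\norm{w_k^{(\infty)}}\le2\norm{y}$. We finish as \citet{lai} do. The limit interpolates, so $\sum_k\norm{w_k^\star}^2\le\sum_k\norm{w_k^{(\infty)}}^2\le4m\norm{y}^2$, and the triangle inequality gives the last claim.
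\end{proof}

\end{document}
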